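\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\x{{\bf x}}
\def\locate{\texttt{locate}}
\def\report{\texttt{report}}
\def\Start{\mathsf{start}}
\def\Stop{\mathsf{stop}}
\def\Corners{\mathit{Corners}}
\def\Pending{\mathit{Pending}}

\title{Explaining Latent-Tree Classifiers with Polynomial Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shih, Choi and Darwiche explain the decisions of a latent-tree classifier by first compiling it into a decision diagram, which can take exponential time. We ask when this cost can be avoided, and show that the answer depends on how many values the latent variables have. If they are binary, then all prime-implicant explanations of a decision can be enumerated with polynomial delay, and so can all minimum-cardinality explanations. This holds for trees of any shape and for arbitrary parameters; it was previously known for naive Bayes classifiers. With three values, both tasks are intractable unless P${}={}$NP, even for monotone classifiers. Our main algorithm applies to every read-once formula of monotone, real-valued gates with two inputs, and it only needs to evaluate the gates. We show that no such algorithm exists for gates with three inputs.
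\end{abstract}

\section{Introduction}

A decision made by a classifier usually has many valid explanations, and a user may need to see several of them, or all. Shih, Choi and Darwiche~\cite{SCD18} introduced two exact notions of explanation for Bayesian network classifiers: \emph{minimum-cardinality} (MC) explanations and \emph{prime-implicant} (PI) explanations. They compute both from an Ordered Decision Diagram (ODD) for the classifier, and they gave an algorithm that compiles latent-tree classifiers into ODDs. Compilation can take exponential time, all of which is spent before the first explanation appears.

For naive Bayes classifiers, Marques-Silva et al.~\cite{MS20} showed that compilation is unnecessary. They enumerate PI-explanations with \emph{polynomial delay}: the time before the first output, between outputs, and after the last one is polynomial in the size of the classifier. Their algorithm relies on sorting the features by strength. A latent tree has no such order, since the contribution of a feature depends on its siblings. This raises a question that, to our knowledge, has not been studied: \emph{which latent-tree classifiers can be explained with polynomial delay?}

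Our first answer is that all of them can, provided that the latent variables are binary. Finding one explanation is then easy, because each subtree affects the decision monotonically through a single number. Finding all PI-explanations is harder, because that number can take exponentially many values. We give an algorithm that explores only the values that matter to some explanation, and shares its work among them. For $n$ features, its delay is $O(n^3)$ operations. As a by-product, it enumerates the minimal solutions of a tabulated separable monotone inequality with polynomial delay, improving on the incremental polynomial time of~\cite{KBEGM07}.

Our second answer is that this cannot be extended to three values. A single ternary latent variable makes it NP-hard to find one explanation of either type. With several of them, PI-explanations cannot be listed in time polynomial in the input and output unless P${}={}$NP, even if the classifier is monotone.

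Section~\ref{sec:trees} reviews the definitions and turns a classifier and an instance into a \emph{score tree}. Section~\ref{sec:mc} uses score trees to compute MC-explanations. Section~\ref{sec:pi} presents the main algorithm, for PI-explanations, with a small case study. Section~\ref{sec:more} gives the lower bounds. Related work is discussed in Section~\ref{sec:related} and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{Scoring Latent-Tree Classifiers}\label{sec:trees}

Our running example is an admissions classifier with a uniform class prior. The class has two binary latent children. One stands for academic ability and has features $E$ (exam) and $G$ (grades). The other stands for professional ability and has features $W$ (work history) and $R$ (references). Each ability is present with probability $1/2$ in the positive class and $1/10$ in the negative class. Each feature equals its parent with probability $3/4$.

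A pair of sibling features multiplies the odds of admission by $25/41$, $1$ or $25/9$, according as none, one or both are positive. With threshold $0.6$, the decision function is therefore $(E\wedge G)\vee(W\wedge R)$. Here $E$ is more useful than $W$ to an applicant with good grades, and less useful to one with good references. No naive Bayes classifier behaves this way.

\subsection{Classifiers and Explanations}

We use the definitions of~\cite{SCD18}. A \emph{latent-tree classifier} is a Bayesian network shaped as a rooted tree, together with a threshold $T\in(0,1]$. The root is a binary class variable $C$, the $n\ge2$ leaves are discrete \emph{features}, and the other variables are \emph{latent}. An \emph{instance} $\x$ gives a value to each feature. The \emph{decision function} has $f(\x)=1$ if $\Pr(C{=}1\mid\x)\ge T$, and $f(\x)=0$ otherwise. All numbers are rationals written in binary. We assume that each instance has positive probability, so that $f$ is defined. The classifier is \emph{latent-binary} if each latent variable has two values; its features may have any number of values.

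\begin{definition}[Explanations]
A set $S$ of features is \underline{sufficient} for $\x$ if $f(\x')=f(\x)$ whenever $\x'$ agrees with $\x$ on $S$. A \underline{PI-explanation} of $\x$ is an inclusion-minimal sufficient set, with its values in $\x$.

Suppose the features are binary and let $i=f(\x)$. Consider the instances $\x'$ with $f(\x')=i$ that take value $i$ only where $\x$ does. An \underline{MC-explanation} of $\x$ is one of these with the fewest features set to $i$.
\end{definition}

A classifier with binary features is \emph{monotone} if changing a feature from $0$ to $1$ never decreases $f$. Our algorithms do not assume this.

\subsection{Score Trees}

Consider a rooted tree whose leaves form a set $U$ and whose internal nodes have two children. We write $U_v$ for the set of leaves under node $v$, and $l,r$ for the children of $v$. A subset of $U_v$ will be written $AB$, meaning the union of its \emph{left part} $A\subseteq U_l$ and its \emph{right part} $B\subseteq U_r$.

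\begin{definition}[Score Tree]
A \underline{score tree} gives a numerical score $s_v(S)$ to each node $v$ and set $S\subseteq U_v$. At a leaf, $s_v(\emptyset)\le s_v(U_v)$. At an internal node,
\[
s_v(AB)=g_v\big(s_l(A),s_r(B)\big),
\]
where the \underline{gate} $g_v$ is defined on pairs of attainable scores and is nondecreasing in each argument. The tree \underline{accepts} $S\subseteq U$ if its root score satisfies a given condition of the form ``${}\ge\tau$'' or ``${}>\tau$.'' A \underline{minterm} is an inclusion-minimal accepted set.
\end{definition}

An \emph{operation} will mean a gate evaluation, a comparison of two scores, or an elementary step of a random-access machine.

\begin{theorem}\label{thm:score}
Given a latent-binary classifier and an instance $\x$, one can build in polynomial time a score tree over the features that accepts exactly the sets sufficient for $\x$. Each gate uses a constant number of arithmetic steps on rationals of polynomial length.
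\end{theorem}

The scores are likelihood ratios, computed with every feature outside $S$ at its least favorable value. The minterms of this tree are the PI-explanations of $\x$.

\section{Minimum Cardinality Explanations}\label{sec:mc}

Among subsets of $U_v$ of a given size, one with the highest score is at least as good as any other. Smallest accepted sets can thus be found by dynamic programming. A small change to the leaf scores makes these sets correspond to MC-explanations.

\begin{theorem}\label{thm:mc}
For a latent-binary classifier, the shortest PI-explanations of an instance can be enumerated with polynomial delay and polynomial space. If the features are binary, the same holds for its MC-explanations.
\end{theorem}

\section{Prime Implicant Explanations}\label{sec:pi}

The same argument does not find all minterms. A higher score is no longer always better: improving one part of a minterm may make a leaf in the other part redundant. Our main result overcomes this.

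\begin{theorem}\label{thm:main}
The minterms of a score tree with $n$ leaves can be enumerated, without repetition, with a delay of $O(n^3)$ operations.
\end{theorem}

\begin{corollary}\label{cor:pi}
For a latent-binary classifier, each of the following can be enumerated with polynomial delay:
\begin{enumerate}
\item[(a)] the PI-explanations of an instance;
\item[(b)] its contrastive explanations~\cite{INAM20}, that is, the minimal feature sets whose complement is not sufficient;
\item[(c)] all prime implicants of the decision function, if the features are binary.
\end{enumerate}
\end{corollary}

The algorithm makes two passes over the tree. Either pass may take exponential time, but both discover new minterms at a steady rate. The algorithm stores what it finds, so its memory grows with the number of outputs.

\subsection{Cutoffs and Staircases}

We order the subsets of $U_v$ totally. At a leaf, $\emptyset\prec U_v$. At an internal node we compare scores, break ties by the order of the left parts, and then by the order of the right parts. Monotonicity of the gates gives
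\begin{equation}\label{eq:order}
A\preceq A'\ \text{ and }\ B\preceq B'\quad\Longrightarrow\quad AB\preceq A'B'.
\end{equation}
When the premise holds, we say that $A'B'$ \emph{dominates} $AB$. By induction, $S\subseteq S'$ implies $S\preceq S'$. We add a least element $\bot$ and a greatest element $\top$ to each order, and write $S^-$ for the immediate predecessor of $S$. Thus $\emptyset^-=\bot$ and $\top^-=U_v$. A union involving $\bot$ is $\bot$.

\begin{definition}[Cutoff]
A \underline{context} for $v$ is a set $Z\subseteq U\setminus U_v$. Its \underline{cutoff} is the least $S\subseteq U_v$ such that $S\cup Z$ is accepted, or $\top$ if there is none. We write $\Theta_v$ for the set of cutoffs of contexts for $v$, excluding $\emptyset$ and $\top$.
\end{definition}

If $Z$ has cutoff $\theta$, then $S\succeq\theta$ iff $S\cup Z$ is accepted. We can therefore compare any set with $\theta$ before we know $\theta$.

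Let $\partial S$ be the $\prec$-largest proper subset of $S$, with $\partial\emptyset=\bot$. Then $\partial S\preceq S^-$, and by~\eqref{eq:order},
\begin{equation}\label{eq:partial}
\partial(AB)=\max\{(\partial A)B,\ A(\partial B)\}.
\end{equation}
Call $S$ \emph{$\theta$-minimal} if $\partial S\prec\theta\preceq S$. Such sets produce minterms, as follows. Suppose $Z$ has cutoff $\theta$ and $S$ is $\theta$-minimal. Procedure $\report(S,Z)$ goes through the elements of $Z$ and deletes each one whose removal leaves $S\cup Z$ accepted. No element of $S$ was removable at the outset, so none is removable at the end. The result is a minterm whose intersection with $U_v$ is $S$, and we place it in an output queue if it has not been seen before. In particular, \emph{different sets reported at the same node give different minterms.}

To find cutoffs at an internal node, we view its subsets as a grid of left and right parts.

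\begin{definition}[Staircase]
Let $v$ be internal and let $\theta\subseteq U_v$ be nonempty. A \underline{corner} of $\theta$ is a set $AB\succeq\theta$ with $A^-B\prec\theta$ and $AB^-\prec\theta$. The \underline{staircase} of $\theta$ lists its corners as pairs $(A,B)$, by increasing left part, between two dummy pairs $\Start=(\bot,\top)$ and $\Stop=(\top,\bot)$. Consecutive entries $(A,B)$ and $(A',B')$ form a \underline{link} of $\theta$. The \underline{notch} of this link is $A'^-B^-$.
\end{definition}

By~\eqref{eq:order}, a set is $\succeq\theta$ iff it dominates a corner of $\theta$, and no corner of $\theta$ dominates another. So left parts strictly increase along a staircase and right parts strictly decrease. By~\eqref{eq:partial}, every corner of $\theta$ is $\theta$-minimal.

A corner or link may belong to many staircases. Write $(P,Q]$ for the interval of sets $\theta$ with $P\prec\theta\preceq Q$. For a corner $c=AB$ and a link $(c,c')$ with notch $N$, define
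\[
I(c)=\big(\max\{A^-B,AB^-\},\,AB\big],\qquad
I(c,c')=I(c)\cap I(c')\cap(N,U_v],
\]
where $I(\Start)=I(\Stop)=(\emptyset,U_v]$.

\begin{lemma}\label{lem:stair}
Let $v$ be internal and let $\theta\subseteq U_v$ be nonempty.
\begin{enumerate}
\item[(a)] A corner $c$ of any staircase at $v$ is a corner of $\theta$ iff $\theta\in I(c)$. A link $(c,c')$ of any staircase at $v$ is a link of $\theta$ iff $\theta\in I(c,c')$.
\item[(b)] Let $(A,B)\ne\Stop$ be on the staircase of $\theta$. If $U_lB^-\prec\theta$, its successor is $\Stop$. Otherwise its successor is $(A',B')$, where $A'$ is least with $A'B^-\succeq\theta$, and $B'$ is least with $A'B'\succeq\theta$.
\item[(c)] The set $\theta$ is a corner of $\theta$, and $\theta^-$ is the notch of a link of $\theta$.
\end{enumerate}
\end{lemma}

We could now find each cutoff by walking along its staircase. But we might then visit $k$ corners for each of $k$ cutoffs while discovering only $O(k)$ minterms. The following fact lets us do better, by never following a link twice.

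\begin{lemma}\label{lem:links}
Take any $k$ corners at a node, possibly from different staircases. Over all staircases at that node, at most $2k$ distinct links have both ends among these corners and the two dummies.
\end{lemma}

\subsection{Computing Prime Implicant Explanations}

The first pass is Algorithm~\ref{alg:locate}. Each node keeps three collections from one call to the next:
\begin{itemize}
\item $\Corners_v$ holds the corners $AB$ found so far, each with $A^-$ and $B^-$. It is initially empty.
\item $L_v$ is a sorted list of sets, initially $\emptyset$ and $U_v$.
\item $\Pending_v$ holds entries $(c,J)$, meaning that the successor of $c$ is still unknown for the sets in interval $J$. It is empty at a leaf. At an internal node it initially holds $(\Start,I(\Start))$.
\end{itemize}

\begin{algorithm}[tb]
\caption{$\locate(v,Z)$}\label{alg:locate}
\textbf{input:} A node $v$ and a context $Z$, whose cutoff $\theta$ is not yet known

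\textbf{output:} The pair $(\theta^-,\theta)$

\textbf{main:}
\begin{algorithmic}[1]
\STATE \textbf{if} $Z$ is accepted \textbf{return} $(\bot,\emptyset)$
\STATE \textbf{if} $Z\cup U_v$ is not accepted \textbf{return} $(U_v,\top)$
\WHILE{some entry $(c,J)$ of $\Pending_v$ has $\theta\in J$}
  \STATE $c'\leftarrow$ the successor of $c$ on the staircase of $\theta$ \label{line:next}
  \STATE replace $(c,J)$ by entries $(c,J')$ for the at most two maximal intervals $J'$ of $J\setminus I(c,c')$
  \STATE add the notch of $(c,c')$ to $L_v$, unless it is $\bot$
  \IF{$c'\ne\Stop$ and $c'\notin\Corners_v$}
    \STATE add $c'$ to $\Corners_v$ and $L_v$, and add $(c',I(c'))$ to $\Pending_v$
    \STATE $\report(c',Z)$
  \ENDIF
\ENDWHILE
\STATE $P\leftarrow$ largest member of $L_v$ that is $\prec\theta$;\quad $Q\leftarrow$ least member of $L_v$ that is $\succeq\theta$
\STATE record $Q$ as a cutoff at $v$ with context $Z$, unless it is already recorded
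\RETURN $(P,Q)$
\end{algorithmic}
\end{algorithm}

Line~\ref{line:next} follows Lemma~\ref{lem:stair}(b). Let $c=(A,B)$. If $B=\emptyset$, then $c'=\Stop$. Otherwise, compute $(A'^-,A')=\locate(l,Z\cup B^-)$. If $A'=\top$, then $c'=\Stop$. Otherwise, compute $(B'^-,B')=\locate(r,Z\cup A')$ and set $c'=(A',B')$. These calls also supply the predecessors needed for the notch and the intervals.

\begin{lemma}\label{lem:locate}
Algorithm~\ref{alg:locate} is correct, and no link is found twice at a node. After $\locate(\mathit{root},\emptyset)$, the cutoffs recorded at each node $v$ are exactly $\Theta_v$. If $v$ is internal, $\Corners_v$ then consists of all corners of members of $\Theta_v$.
\end{lemma}

The second pass, in Algorithm~\ref{alg:all}, works upward and computes
\[
M_v=\{\emptyset\}\cup\{S\subseteq U_v: S\text{ is $\theta$-minimal for some }\theta\in\Theta_v\}.
\]
The \emph{level} of a nonempty $S\in M_v$ is the largest $\theta\in\Theta_v$ with $\theta\preceq S$. Note that $S$ is $\theta$-minimal for this $\theta$ too. At an internal node, we partition the nonempty members of $M_v$ in two ways. Those with the same level and left part form a \emph{row}. Those with the same level and right part form a \emph{column}.

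\begin{lemma}\label{lem:rows}
Let $v$ be internal and let $AB\in M_v$ be nonempty.
\begin{enumerate}
\item[(a)] $A\in M_l$ and $B\in M_r$.
\item[(b)] The row of $AB$ meets the column of some corner of a member of $\Theta_v$.
\item[(c)] Given $\Theta_v$ in a search tree, and after $O(n^2)$ operations of preprocessing per member of $M_l$ and $M_r$, the row or column of any such $AB$ can be listed with a delay of $O(n^2)$ operations.
\end{enumerate}
\end{lemma}

\begin{algorithm}[tb]
\caption{\texttt{all-minterms}}\label{alg:all}
\textbf{input:} A score tree with at least two leaves that accepts $U$ but not $\emptyset$

\textbf{output:} All of its minterms, placed in the output queue by \report

\textbf{main:}
\begin{algorithmic}[1]
\STATE $\locate(\mathit{root},\emptyset)$
\STATE $M_v\leftarrow\{\emptyset\}\cup\Theta_v$ for each leaf $v$
\FOR{each internal node $v$, children before parents}
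  \STATE $M_v\leftarrow\{\emptyset\}\cup\Corners_v$
  \WHILE{some nonempty member of $M_v$ has a row or column not yet listed}
    \FOR{each $S$ in that row or column, as it is listed}
      \IF{$S\notin M_v$}
        \STATE add $S$ to $M_v$
        \STATE $\report(S,Z)$, where $Z$ is the context recorded for the level of $S$
      \ENDIF
    \ENDFOR
  \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever this algorithm has found $K$ minterms, it has used $O(n^3(K+1))$ operations. Releasing minterms from the queue at a fixed rate then gives Theorem~\ref{thm:main}.

\subsection{Case Study: Admissions Classifier}

Lower the threshold of the running example to $1/2$, and consider an applicant with four positive features. The root score of a set is the odds of admission when exactly those features are positive. The set is accepted if this is at least $1$. The table shows these scores, with left and right parts in increasing order.
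\begin{center}
\begin{tabular}{c|cccc}
 & $\emptyset$ & $R$ & $W$ & $WR$\\\hline
$\emptyset$ & 0.37 & 0.61 & 0.61 & \textbf{1.69}\\
$G$ & 0.61 & \textbf{1} & 1 & 2.78\\
$E$ & 0.61 & 1 & 1 & 2.78\\
$EG$ & \textbf{1.69} & 2.78 & 2.78 & 7.72
\end{tabular}
\end{center}
The root has the single cutoff $GR$. The first pass finds its corners $WR$, $GR$ and $EG$, shown in bold. In the second pass, the column of $GR$ yields $ER$. The rows of $GR$ and $ER$ yield $GW$ and $EW$. These six sets are the PI-explanations of the decision.

\section{More on Latent Variables and Gates}\label{sec:more}

A ternary latent variable passes two numbers to its parent, and these can no longer be put in a single order. The next result shows that this is a real obstacle.

\begin{theorem}\label{thm:hard}
Consider latent-tree classifiers with binary features and ternary latent variables.
\begin{enumerate}
\item[(a)] Finding one PI-explanation is NP-hard, even with a single latent variable.
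\item[(b)] Finding one MC-explanation, or one shortest PI-explanation, is NP-hard even for monotone classifiers with a single latent variable.
\item[(c)] Unless P${}={}$NP, the PI-explanations of an instance cannot be listed in time polynomial in the size of the input and output, even for monotone classifiers with two layers of latent variables.
\end{enumerate}
\end{theorem}

One PI-explanation of a monotone classifier can always be found greedily. Part (c) thus shows that Corollary~\ref{cor:pi} does not follow from monotonicity alone. Nor is it enough for our approach that every subtree pass on a single number.

\begin{theorem}\label{thm:three}
Allow one gate of a score tree to have three inputs. A deterministic algorithm that lists the minterms, and accesses this gate only by evaluating it, has worst-case delay at least $2^{n/4-1}$ for every $n$ divisible by $4$.
\end{theorem}

Sums and products of many inputs are harmless, as they split into two-input gates. This gives an application outside classification.

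\begin{corollary}\label{cor:sep}
Let $\phi_1,\ldots,\phi_d$ be nondecreasing functions on $\{0,\ldots,b\}$, given as tables of rationals. The coordinatewise minimal solutions of $\sum_j\phi_j(y_j)\ge\tau$ can be enumerated with polynomial delay. If the tables are nonnegative, the same holds for $\prod_j\phi_j(y_j)\ge\tau$.
\end{corollary}

\section{Related Work}\label{sec:related}

Compilation was developed for naive Bayes classifiers in~\cite{CD03}, for latent trees in~\cite{SCD18}, and for general networks in~\cite{SCD19,ZD26}. These algorithms have exponential worst cases, but their output serves all instances and supports queries, such as counting, that we do not address. Our reuse of work across intervals is in the spirit of the equivalence intervals of Chan and Darwiche~\cite{CD03}. A compiled diagram does not by itself make enumeration easy: listing the PI-explanations of an instance from an ordered binary decision diagram is at least as hard as listing minimal hypergraph transversals~\cite{dCM22}.

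The closest work is that of Marques-Silva et al.~\cite{MS20}, which covers the case without latent variables. It has log-linear delay and polynomial space, and remains preferable in that case; see also~\cite{LLR80} for knapsack constraints. For arbitrary monotone classifiers, \cite{MS21} finds one explanation in polynomial time and enumerates further ones using a SAT oracle. Score trees are read-once versions of the monotone real circuits of Pudl\'ak~\cite{P97}. They include both linear threshold functions and monotone read-once Boolean formulas, whose prime implicants were treated by Eiter~\cite{E94}. Khachiyan et al.~\cite{KBEGM07} obtained incremental polynomial time for any fixed number of separable inequalities, and hence for the $p$-efficient points of independent discrete random variables. Under that guarantee, the time for the next output may grow with the number already produced. Corollary~\ref{cor:sep} removes this growth for one tabulated inequality, which includes that application.

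Several of our ingredients are known. The monotonicity behind Theorem~\ref{thm:score} underlies qualitative probabilistic networks~\cite{W90} and interval propagation over binary variables~\cite{FZ98}. Credal networks show a similar jump in complexity from two values to three~\cite{MCBA14}. Lemma~\ref{lem:links} reflects the planarity of three-dimensional staircases~\cite{M02}, although we prove it directly. Using a queue to turn a steady rate of discovery into bounded delay is standard; see~\cite{CS19}.

\section{Conclusion}\label{sec:conclusion}

We showed that the MC-explanations and PI-explanations of a latent-tree classifier can be enumerated with polynomial delay when its latent variables are binary, and that this fails for ternary variables unless P${}={}$NP. The PI algorithm works for all score trees, and has no black-box extension to three-input gates. It uses memory that grows with its output. Whether polynomial delay and polynomial space can be achieved together remains open.

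\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
We first make all parameters positive without changing $f$. Let the network have $k$ variables, and let $D$ be the product of the denominators of $T$ and of all parameters. Then $F(\x)=\Pr(C{=}1,\x)-T\Pr(\x)$ is a multiple of $1/D$, and $\Pr(\x)\ge1/D$. Lower $T$ by $1/(2D)$, so that $0<T<1$. Now $F\ge1/(2D^2)$ on positive instances and $F\le-1/(2D)$ on negative ones. Mix each local distribution with the uniform one, giving the latter weight $\epsilon=1/(8kD^2)$. The probability of any event changes by at most $k\epsilon$. So $F$ changes by at most $1/(4D^2)$ and keeps its sign.

Let $\x_V$ be the part of an instance at or below variable $V$. If $V$ has parent $P$, put
\[
\mu_V=\frac{\Pr(\x_V\mid P{=}1)}{\Pr(\x_V\mid P{=}0)}.
\]
If $V$ is not a feature, let $\lambda_V$ be the product of $\mu$ over its children. By conditional independence, $\lambda_V=\Pr(\x_V\mid V{=}1)/\Pr(\x_V\mid V{=}0)$. For a latent $V$, with $p=\Pr(V{=}1\mid P{=}1)$ and $q=\Pr(V{=}1\mid P{=}0)$, we get
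\[
\mu_V=\frac{p\lambda_V+1-p}{q\lambda_V+1-q}.
\]
This is nondecreasing in $\lambda_V$ when $p\ge q$. We ensure $p\ge q$ everywhere by renaming the values of latent variables, from the root downward. The posterior odds are $\lambda_C$ times the prior odds, and the decision is positive iff they are at least $T/(1-T)$.

Split the products into two-input gates, and absorb each one-input map into the gate or leaf below it. A composition of fractional-linear maps is fractional-linear, so each gate takes a constant number of arithmetic steps. Each intermediate value is a ratio of two probabilities that are multilinear in the parameters, so it has polynomial length.

Suppose $\x$ is positive. Give feature $X$ the score $\mu_X(x)$ when $X\in S$, where $x$ is its value in $\x$, and the score $\min_{x'}\mu_X(x')$ otherwise. By monotonicity, the root score is the least posterior odds of an instance agreeing with $\x$ on $S$. It is at least $T/(1-T)$ iff $S$ is sufficient. If $\x$ is negative, use the maximum in place of the minimum, negate all scores, and replace each gate $g(a,b)$ by $-g(-a,-b)$. Then $S$ is sufficient iff its root score exceeds $-T/(1-T)$.
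\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Suppose some leaves of a score tree are required and some are forbidden. Let $m_v(j)$ be the highest score of a subset of $U_v$ of size $j$ that obeys these constraints, if there is one. Then $m_v(j)=\max_i g_v(m_l(i),m_r(j-i))$, over those $i$ for which both terms are defined. We can thus decide in polynomial time whether an accepted set of a given size obeys the constraints. Find the least size of an accepted set. Then branch on the leaves one at a time, entering only branches that contain an accepted set of that size. This lists the smallest accepted sets with polynomial delay and space. For the tree of Theorem~\ref{thm:score}, they are the shortest PI-explanations.

For MC-explanations of a positive $\x$, call feature $X$ \emph{eligible} if it is $1$ in $\x$ and $\mu_X(1)>\mu_X(0)$. Every other feature is $0$ in each MC-explanation, either by definition or because changing it to $0$ would keep the instance positive. Use the same gates as before. Give $X$ the score $\mu_X(1)$ if it is eligible and belongs to $S$, and $\mu_X(0)$ otherwise. Smallest accepted sets contain only eligible features, and they are exactly the sets of $1$-features of MC-explanations. For a negative $\x$, exchange the roles of the feature values $0$ and $1$ and use the negated scores.
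\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
(a) The claim about corners restates their definition. Let $c=(A,B)$ and $c'=(A',B')$ form a link of some staircase, so that $A\prec A'$. Both lie on the staircase of $\theta$ iff $\theta\in I(c)\cap I(c')$. In that case, a corner of $\theta$ lies between them iff its left part is $\prec A'$ and its right part is $\prec B$. Such a corner exists iff $A'^-B^-\succeq\theta$.

(b) The corners after $(A,B)$ are those with right part $\preceq B^-$. Any such corner $A''B''$ has $A''B^-\succeq\theta$. Hence there is none if $U_lB^-\prec\theta$, and otherwise each has $A''\succeq A'$. It remains to check that $A'B'$ is one of them. We have $B'\preceq B^-$ and $A'B'^-\prec\theta$ by the choice of $B'$, and $A'^-B'\preceq A'^-B^-\prec\theta$ by the choice of $A'$.

(c) By~\eqref{eq:order}, replacing either part of $\theta$ by its predecessor gives something strictly smaller. So $\theta$ is a corner of itself. Since $\theta$ is nonempty, $\theta^-$ is a set, say $A''B''$. Take the link $((A,B),(A',B'))$ of $\theta$ with $A\preceq A''\prec A'$. Then $B''\prec B$: this is trivial for $\Start$, and otherwise holds because $\theta^-$ dominates no corner of $\theta$. Thus $\theta^-\preceq A'^-B^-$. By (a), $A'^-B^-\prec\theta$, so equality holds.
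\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:links}]
Every staircase has a corner, so each link $(c,c')$ has an end that is not a dummy. Charge the link to the $\prec$-least such end, say $d$. The interval $I(c,c')$ is nonempty by Lemma~\ref{lem:stair}(a), and by its definition its upper endpoint is $d$. Hence $d\in I(c,c')$, and $(c,c')$ is a link of the staircase of $d$ itself. On that one staircase, only two links have $d$ as an end. So each corner is charged at most twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
We prove correctness by induction on the height of $v$. It is immediate at a leaf. At an internal node, Line~\ref{line:next} is correct by induction and Lemma~\ref{lem:stair}(b). The following invariant holds whenever $c$ is $\Start$ or a stored corner:
\begin{quote}
The pending intervals of $c$ are the maximal intervals of the set obtained from $I(c)$ by removing $I(c,c')$ for every link $(c,c')$ found so far.
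\end{quote}
Indeed, suppose an iteration selects $(c,J)$ and finds $(c,c')$. Then $\theta\in J\cap I(c,c')$, so this link is new. Successors on a staircase are unique, so $I(c,c')$ is disjoint from the intervals already removed. Being an interval, it lies within $J$. The update therefore preserves the invariant. There are finitely many links, so the loop ends.

When it ends, no pending interval contains $\theta$. Since $\theta\in I(\Start)$, the invariant shows that the first link of $\theta$ has been found. Its other end $c$ is stored and has $\theta\in I(c)$, so the next link has also been found, and so on up to $\Stop$. Thus all corners of $\theta$ are stored, and they and the notches other than $\bot$ are in $L_v$. Lemma~\ref{lem:stair}(c) gives $P=\theta^-$ and $Q=\theta$.

Only members of $\Theta_v$ are recorded, and only their corners are stored. It remains to show that all of $\Theta_v$ is recorded, which we do from the root downward. The only context for the root is $\emptyset$. Suppose the claim holds at $v$, and let $\alpha\in\Theta_l$ be the cutoff of $Z\cup B$, where $Z$ is a context for $v$ and $B\subseteq U_r$. Let $\theta$ be the cutoff of $Z$ at $v$. Then $AB\succeq\theta$ iff $A\succeq\alpha$. In particular $\emptyset B\prec\theta\preceq\alpha B$, so $\theta\in\Theta_v$. The set $\alpha B$ dominates a corner $A'B'$ of $\theta$. Since $A'B\succeq\theta$, we have $A'=\alpha$. This corner is stored, so Line~\ref{line:next} once obtained $\alpha$ from a call at $l$, which recorded it. The same argument applies to $r$, since the right part of each stored corner came from a call at $r$.
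\end{proof}

\noindent\emph{Costs.} In the next two proofs, a \emph{test} is a comparison of two sets under $\prec$, or a check that a set is accepted. A test takes $O(n)$ operations, by evaluating the scores bottom-up. All our collections have size $2^{O(n)}$ and are kept in balanced search trees. A search, insertion or deletion therefore takes $O(n)$ tests, even if each subtree is annotated with the minimum or maximum of a second key. A call to \report\ also takes $O(n)$ tests.

\begin{proof}[Proof of Lemma~\ref{lem:rows}]
Let $\theta$ be the level of $AB$, and let $Z$ be a context with cutoff $\theta$.

(a) Suppose $A\ne\emptyset$. Together with the context $Z\cup B$ for $l$, the set $A$ is accepted and none of its proper subsets is. So the cutoff $\alpha$ of this context lies in $\Theta_l$, and $A$ is $\alpha$-minimal. The argument for $B$ is the same.

(b) Let $B^*$ be least with $AB^*\succeq\theta$. Then $B^*\preceq B$, so $(\partial A)B^*\preceq(\partial A)B\prec\theta$. Also $A(\partial B^*)\prec\theta$, by the choice of $B^*$. By~\eqref{eq:partial}, $AB^*$ is $\theta$-minimal. Now let $A^*$ be least with $A^*B^*\succeq\theta$. Then $A^*\preceq A$, so $A^*(B^*)^-\preceq A(B^*)^-\prec\theta$, and $A^*B^*$ is a corner of $\theta$. Since
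\[
\theta\preceq A^*B^*\preceq AB^*\preceq AB,
\]
all three sets have level $\theta$. Thus $AB^*$ lies in the row of $AB$ and in the column of $A^*B^*$.

(c) We treat rows; columns are symmetric. Let $\theta^+$ be the next member of $\Theta_v$ after $\theta$, or $\top$ if there is none. By (a) and~\eqref{eq:partial}, the row consists of the sets $AB'$ with $B'\in M_r$ and
\[
\theta\preceq AB'\prec\theta^+,\qquad (\partial A)B'\prec\theta,\qquad A(\partial B')\prec\theta.
\]
Store $M_r$ in order at the leaves of a balanced search tree, and annotate each subtree with its least value of $\partial B'$. Computing $\partial B'$ takes $O(n)$ tests, by trying each single deletion. By~\eqref{eq:order}, the first two conditions select a contiguous range of $M_r$. Binary search finds this range as a union of $O(n)$ subtrees. A subtree has a member satisfying the third condition iff its annotation satisfies it. Descending only into such subtrees lists the row with a delay of $O(n)$ tests.
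\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is trivial if $n=1$, if $\emptyset$ is accepted, or if $U$ is not. Otherwise, run Algorithm~\ref{alg:all}. By Lemmas~\ref{lem:locate} and~\ref{lem:rows}, it computes every $M_v$ correctly. At the root, the nonempty members of $M_v$ are exactly the minterms. Each is reported, either as a corner or when it is added to $M_v$. So each minterm enters the queue exactly once, and nothing else does.

Consider any moment of the run, and let $K$ be the number of distinct minterms found so far. No set is reported twice at a node, and different sets reported there give different minterms. So each node has completed at most $K$ reports. It therefore holds at most $K+1$ corners and at most $K+2$ members of $M_v$.

In the first pass, each completed iteration finds a new link whose ends are stored corners or dummies. By Lemma~\ref{lem:links}, each node has completed at most $2(K+1)$ iterations, and at most one more is in progress. An iteration makes at most two recursive calls. The total number of iterations and calls is thus $O(n(K+1))$. Apart from recursion, each takes $O(n)$ tests. In particular, the loop condition is checked as follows. Order $\Pending_v$ by lower endpoint, and annotate subtrees with their largest upper endpoint. Among entries whose lower endpoint is $\prec\theta$, find one with the largest upper endpoint, and compare that endpoint with $\theta$.

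In the second pass, we keep a work list of rows and columns and a dictionary of those already listed. Each is identified by a level and one part. Each is listed once, and each set lies in one row and one column. So at each node, the number of listings begun and the number of sets they have produced are both $O(K+1)$. By Lemma~\ref{lem:rows}(c), the work at that node, including preprocessing, is $O(n^2(K+1))$ operations.

Summing over nodes, the run has so far used at most $an^3(K+1)$ operations, for an absolute constant $a$. After $an^3(j+1)$ operations, it has therefore either ended or found at least $j$ minterms. We output the $j$th minterm of the queue at that time, and output the rest of the queue when the run ends. The delay is $O(n^3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pi}]
Part (a) combines Theorems~\ref{thm:score} and~\ref{thm:main}. For (b), the scores $s'_v(S)=-s_v(U_v\setminus S)$ form a score tree with gates $-g_v(-a,-b)$. Replace $\tau$ by $-\tau$ and exchange ``$\ge$'' with ``$>$''. The new tree accepts $S$ iff the old one does not accept $U\setminus S$. For (c), let $\x$ give each feature $X$ a value maximizing $\mu_X$. Moving a feature to its value in $\x$ never decreases $f$, so a literal that disagrees with $\x$ can be dropped from any implicant. The prime implicants are thus the PI-explanations of $\x$ if $f(\x)=1$, and there are none otherwise.
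\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Subset Product}, which is NP-complete~\cite[Problem SP14]{GJ79}: given positive integers $a_1,\ldots,a_m,t$, decide whether some $y\in\{0,1\}^m$ has $\rho(y)=t$, where $\rho(y)=\prod_ia_i^{y_i}$. We may assume $m,t\ge2$.

In each construction, the class has a single child $H$ with values $0,1,2$. Suppose that $\Pr(\x\mid H{=}h)=w_h(\x)/z_h$, for positive weights $w_h$ and normalizing constants $z_h$. Given rationals $\gamma_0,\gamma_1,\gamma_2$, take $T=1/2$ and
\[
\Pr(C{=}1,H{=}h)\propto1+z_h\max(\gamma_h,0),\qquad
\Pr(C{=}0,H{=}h)\propto1+z_h\max(-\gamma_h,0),
\]
with a common normalizer. Then $f(\x)=1$ iff $\sum_h\gamma_hw_h(\x)\ge0$. If each $w_h$ is a product of functions of single features, the features can be made children of $H$. All parameters below are computable in polynomial time.

(a) Use features $Y_1,\ldots,Y_m$, weights $w_h=\rho^h$, and $\gamma=(t^2-\frac12,-2t,1)$. Then $f(y)=1$ iff $(\rho-t)^2\ge\frac12$, that is, iff $\rho\ne t$. The all-zero instance is positive. If there is no solution, its only PI-explanation is empty. Otherwise all of its PI-explanations are nonempty.

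For the other parts, add features $X_1,\ldots,X_m$ and put $\Lambda=t\prod_ia_i\ge2$. Take $w_0=1$, $w_1=\kappa\rho$, $w_2=\rho^2$ and $\gamma=(-t^2,2t,-1)$, where the function $\kappa$ is chosen below. An instance is then positive iff
\[
\kappa\ \ge\ \tfrac12\,(\rho/t+t/\rho).
\]
The right side lies in $[1,\Lambda]$, and it equals $1$ iff $\rho=t$. We explain the all-one instance.

(b) Let $\kappa=\Lambda^{j-m}$, where $j$ is the number of features set to $1$. All three weights are products, so $H$ is the only latent variable. An instance is positive if $j>m$ and negative if $j<m$, so $f$ is monotone. If $j=m$, it is positive iff $\rho=t$. Any solution $y$ can be padded with the $X_i$ to have exactly $m$ ones. The number of ones in an MC-explanation, which is also the length of a shortest PI-explanation, is therefore $m$ if there is a solution and $m+1$ otherwise.

(c) Give $H$ ternary children $H_1,\ldots,H_m$, and give $H_i$ the children $X_i,Y_i$. Put $\eta=\Lambda^{-m}/4$ and $\epsilon=1/\Lambda-\eta$, so that $0<\epsilon<1/2$. Given $H_i=0,1,2$, let the pair $(x_i,y_i)$ have probability proportional, respectively, to the products
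\[
u_0=1,\qquad
u_1=\Big(\frac{1-\epsilon}{\eta}\Big)^{x_i}\Big(\frac{a_i-\epsilon}{\eta}\Big)^{y_i},\qquad
u_2=a_i^{2y_i}.
\]
Let $H_i=H$ when $H\in\{0,2\}$, which gives the required $w_0$ and $w_2$. When $H=1$, let $H_i$ be $0$ or $1$ with probabilities proportional to $\epsilon\sum u_0$ and $\eta\sum u_1$, where the sums range over the four values of the pair. The pair then has weight $\epsilon u_0+\eta u_1=\kappa_i(x_i,y_i)\,a_i^{y_i}$, where
\[
\kappa_i(0,0)=\frac1\Lambda,\qquad \kappa_i(1,0)=\kappa_i(0,1)=1,\qquad
\kappa_i(1,1)\ge\frac{(1-\epsilon)(a_i-\epsilon)}{\eta a_i}\ge\Lambda^m.
\]
So $w_1=\kappa\rho$ with $\kappa=\prod_i\kappa_i$. If some pair is $(1,1)$, then $\kappa\ge\Lambda$ and the instance is positive. If no pair is $(1,1)$ and some pair is $(0,0)$, then $\kappa<1$ and it is negative. If each pair has exactly one $1$, it is positive iff $\rho=t$. Adding a $1$ to a positive instance leaves or creates a pair $(1,1)$, so $f$ is monotone.

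The PI-explanations of the all-one instance are thus the $m$ sets $\{X_i,Y_i\}$, together with one further set for each solution. Given an algorithm polynomial in its input and output, run it for the time it is allowed when there are $m$ explanations. There is no solution iff it halts within that time with exactly $m$ outputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $m=n/4$ and $M=2^m$. Split the leaves into four blocks, and give the leaves of each block the weights $1,2,\ldots,2^{m-1}$. Addition gates compute the total weights $a,b,c,d\in\{0,\ldots,M-1\}$ of the chosen leaves in the four blocks. The three-input gate is $g(a,b,c)=M$ if $a+b\ge M$, and $g(a,b,c)=c$ otherwise. The root accepts iff $g(a,b,c)+d\ge M$, that is, iff $a+b\ge M$ or $c+d\ge M$.

A minterm lies in the first two blocks or in the last two. Its total weight and $M$ are both multiples of its smallest weight, so by minimality the total is exactly $M$. There are thus $2(M-1)$ minterms.

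Take any of the $M^2$ triples with $a+b=M-1$, and increase $g$ by one at that triple only. The gate remains monotone, since every larger triple has a larger $c$ or has $a+b\ge M$. The tree now accepts $(a,b,c,M-1-c)$, so its minterms have changed. A correct algorithm must therefore evaluate the original gate at all $M^2$ triples. Its outputs divide the run into $2M-1$ periods, one of which contains more than $M/2$ evaluations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Use a sequence of $b$ leaves for each $j$, with score $1$ if chosen and $0$ otherwise. Let $y_j$ be the length of the initial run of chosen leaves in this sequence. It is computed by a chain of gates $g(p,q)=p(1+q)$. Absorb $\phi_j$ into the top of the chain, and combine the chains by sums or products. A minterm has no leaf beyond the initial runs, and sets made of initial runs are ordered by inclusion exactly as the vectors $y$ are ordered coordinatewise. So minterms correspond to minimal solutions, and Theorem~\ref{thm:main} applies.
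\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{CS19} F.~Capelli and Y.~Strozecki. Incremental delay enumeration: Space and time. \emph{Discrete Applied Mathematics}, 268, 2019.
\bibitem{CD03} H.~Chan and A.~Darwiche. Reasoning about Bayesian network classifiers. In \emph{UAI}, 2003.
\bibitem{dCM22} A.~de Colnet and P.~Marquis. On the complexity of enumerating prime implicants from decision-DNNF circuits. In \emph{IJCAI}, 2022.
\bibitem{E94} T.~Eiter. Exact transversal hypergraphs and application to Boolean $\mu$-functions. \emph{Journal of Symbolic Computation}, 17, 1994.
\bibitem{FZ98} E.~Fagiuoli and M.~Zaffalon. 2U: An exact interval propagation algorithm for polytrees with binary variables. \emph{Artificial Intelligence}, 106, 1998.
\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{INAM20} A.~Ignatiev, N.~Narodytska, N.~Asher and J.~Marques-Silva. From contrastive to abductive explanations and back again. In \emph{AIxIA}, 2020.
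\bibitem{KBEGM07} L.~Khachiyan, E.~Boros, K.~Elbassioni, V.~Gurvich and K.~Makino. Dual-bounded generating problems: Efficient and inefficient points for discrete probability distributions and sparse boxes for multidimensional data. \emph{Theoretical Computer Science}, 379, 2007.
\bibitem{LLR80} E.~L. Lawler, J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. \emph{SIAM Journal on Computing}, 9, 1980.
\bibitem{MS20} J.~Marques-Silva, T.~Gerspacher, M.~C. Cooper, A.~Ignatiev and N.~Narodytska. Explaining naive Bayes and other linear classifiers with polynomial time and delay. In \emph{NeurIPS}, 2020.
\bibitem{MS21} J.~Marques-Silva, T.~Gerspacher, M.~C. Cooper, A.~Ignatiev and N.~Narodytska. Explanations for monotonic classifiers. In \emph{ICML}, 2021.
\bibitem{MCBA14} D.~D. Mau\'a, C.~P. de Campos, A.~Benavoli and A.~Antonucci. Probabilistic inference in credal networks: New complexity results. \emph{Journal of Artificial Intelligence Research}, 50, 2014.
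\bibitem{M02} E.~Miller. Planar graphs as minimal resolutions of trivariate monomial ideals. \emph{Documenta Mathematica}, 7, 2002.
\bibitem{P97} P.~Pudl\'ak. Lower bounds for resolution and cutting plane proofs and monotone computations. \emph{Journal of Symbolic Logic}, 62, 1997.
\bibitem{SCD18} A.~Shih, A.~Choi and A.~Darwiche. A symbolic approach to explaining Bayesian network classifiers. In \emph{IJCAI}, 2018. arXiv:1805.03364.
\bibitem{SCD19} A.~Shih, A.~Choi and A.~Darwiche. Compiling Bayesian network classifiers into decision graphs. In \emph{AAAI}, 2019.
\bibitem{W90} M.~P. Wellman. Fundamental concepts of qualitative probabilistic networks. \emph{Artificial Intelligence}, 44, 1990.
\bibitem{ZD26} Y.~Zhang and A.~Darwiche. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594, 2026.
\end{thebibliography}
}

\end{document}
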